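# Targeting Instruments and Complier Flows: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Salanié (2026) characterize what discrete instruments identify about a multivalued treatment when each instrument value promotes at most one treatment. They list the response-groups, write the identifying equations, and solve them separately in two models. I give a shorter proof that covers any number of treatments. It follows the flows of compliers from a default treatment to a targeted one. A subtraction identifies the size of each flow and its mean outcome in the treatment it leaves. Adding constants to the potential outcomes shows that the mean outcomes in the treatment it joins are free, up to one equation per targeted treatment. The identification formulas and the sharp bounds under positive selection can be read off these two facts.

## Introduction

When treatment and instrument are both binary, the argument of Imbens and Angrist (1994) fits in a few lines. The instrument moves a single group of people, and a comparison of the two arms isolates that group. With more treatments and more instrument values, the number of response-groups grows quickly. The usual remedy is to list them and to study the resulting linear system, as in Heckman and Pinto (2018).

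Lee and Salanié (2026, hereafter LS) take this route under *universal targeting*: each instrument value raises the utility of at most one treatment, and no two values raise the same one. Their main result is spread over a chain of propositions. Propositions 3 and 4 give the response-groups and the identifying equations. Propositions 5 to 10 solve these equations in a binary instrument model and in a $3\times3$ model, and derive sharp bounds on treatment effects under positive selection. I prove the whole chain under their assumptions, without using any of their results. Their Propositions 11 and 12 on two-stage least squares (TSLS) also follow, the latter with a correction of sign.

Several ingredients are known.

- That an individual takes either her default treatment or the targeted one is the restriction used by Kline and Walters (2016). It is also the content of monotonicity and irrelevance in Kirkeboen, Leuven, and Mogstad (2016). Bai, Huang, and Tabord-Meehan (2026) study it in general, note that universal targeting implies it, and find its sharp testable implications.
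- Recovering complier means by subtraction goes back to Imbens and Rubin (1997) and Abadie (2002). Mountjoy (2022) and Bruneel-Zupanc (2023) apply the idea to compliers sorted by the treatment they leave. Goff (2024) gives a general criterion for point identification by such combinations.
- The groups that I call flows appear in the $3\times3$ model of Heinesen et al. (2022), who use them to decompose the TSLS bias.

What I add is a short converse: subtraction extracts all that the identifying equations say about the treatment effects on the flows. The proof perturbs the true model in a direction that these equations cannot detect. This is a standard device, but in general such directions must be computed from the null space of a response matrix (Heckman and Pinto, 2018, Theorem T-2). Here they can be written down at sight, because a complier takes the targeted treatment under only one instrument value.

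This removes three steps from the existing derivation. First, the bounds no longer pass through the list of response-groups. With $K$ targeted treatments out of $J$, there are $2^{K-1}(2J-K)$ groups but only $K(J-1)$ flows. Second, the two models need no separate solution, since both are instances of Proposition 2 below. Third, sharpness needs no linear program and no construction of a latent distribution. LS justify it by an appeal to linear programming; here one displayed formula gives a model for every point of the region.

Section 1 states the assumptions, Section 2 introduces the flows, and Section 3 contains the identification results. All proofs are in the Appendices.

## 1 The Framework

The treatment $T$ and the instrument $Z$ take values in finite sets $\mathcal T$ and $\mathcal Z$, both of which contain $0$. Every instrument value has positive probability. Potential treatments are $T(z)$, and potential outcomes $Y(t)$ are integrable. We observe $Z$, $T=T(Z)$, and $Y=Y(T)$; the notation embodies the exclusion restriction.

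**Assumption 1 (Additive random utility).** $T(z)=\arg\max_{t\in\mathcal T}\,(U_z(t)+u_t)$ for constants $U_z(t)$ with $U_z(0)=0$. The vector $u$ is independent of $Z$ and has a density with full support on $\mathbb R^{|\mathcal T|}$.

Ties have probability zero, and I discard them.

**Assumption 2 (Universal targeting).** There are a set $\mathcal T^*\subset(\mathcal T\cap\mathcal Z)\setminus\{0\}$ and numbers $\delta_z>0$, $z\in\mathcal T^*$, such that $U_z(t)=U_0(t)+\delta_z$ if $t=z\in\mathcal T^*$, and $U_z(t)=U_0(t)$ otherwise.

A *response-group* is the event that the map $z\mapsto T(z)$ takes a given form. For instance, $C_{212}$ is the event $\{T(0)=2,\,T(1)=1,\,T(2)=2\}$.

**Assumption 3 (Valid instruments).** For every response-group $C$ and all $t$ and $z$,
$$\Pr(C\mid Z=z)=\Pr(C),\qquad \mathbb E[Y(t)\mathbf 1_C\mid Z=z]=\mathbb E[Y(t)\mathbf 1_C].$$

These restate Assumptions 1, 2, 4, and 5 of LS, who write $\underline U(t)$ for $U_0(t)$ and $\bar U(z)$ for $U_0(z)+\delta_z$. In particular, outcomes need only be mean independent of the instrument within groups.

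The *moments* of the data are $P(t\mid z)=\Pr(T=t\mid Z=z)$ and $\bar E_z(t)=\mathbb E[Y\mathbf 1(T=t)\mid Z=z]$. Assumption 3 is additive in $C$, so it holds for unions of response-groups. Applied to the event $\{T(z)=t\}$, it gives
$$P(t\mid z)=\Pr(T(z)=t),\qquad \bar E_z(t)=\mathbb E[Y(t)\mathbf 1(T(z)=t)].\tag{1.1}$$

**Definition 1 (Sharp region).** The *sharp region* of a parameter is the set of its values over all models that satisfy the maintained assumptions and generate the same moments as the true model.

Sharpness is thus relative to the moments, as in Section 3.1 of LS. Their unbounded regions could not be sharp relative to the whole distribution of $Y$, as I explain after Proposition 2.

## 2 Targeting and Flows

Call $T(0)$ the *default* treatment. It is the top alternative treatment $\underline t_i$ of LS.

**Lemma 1 (Default or target).** *Under Assumptions 1 and 2:*

*(i) $T(z)\in\{T(0),z\}$ if $z\in\mathcal T^*$, and $T(z)=T(0)$ otherwise.*

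*(ii) Take any $t\in\mathcal T$ and $B\subset\mathcal T^*\setminus\{t\}$. With positive probability, $T(0)=t$ and $\{z:T(z)\ne t\}=B$.*

**Definition 2 (Flows).** For $z\in\mathcal T^*$ and $t\neq z$, the *flow* from $t$ to $z$ is the event
$$F_{tz}=\{T(0)=t,\ T(z)=z\}.$$
The flows into $z$ are disjoint, and their union $\mathcal C_z$ is the group of *$z$-compliers*.

By Lemma 1, every flow has positive probability. Moreover, when the instrument moves from $0$ to $z\in\mathcal T^*$, each treatment $t\ne z$ loses its flow and treatment $z$ gains all of them. Writing $\sqcup$ for a disjoint union,
$$\{T(0)=t\}=\{T(z)=t\}\sqcup F_{tz},\qquad \{T(z)=z\}=\{T(0)=z\}\sqcup\mathcal C_z.\tag{2.1}$$

The lemma also gives Propositions 3 and 4 of LS, which Section 3 will not need. Define the random set $\mathbf A=\{z\in\mathcal T^*:T(z)=z\}$. For $A\subset\mathcal T^*$, let $\bar A=A\cup(\mathcal T\setminus\mathcal T^*)$ and $C(A,t)=\{\mathbf A=A,\ T(0)=t\}$.

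**Proposition 1 (Response-groups and identifying equations).** *Under Assumptions 1 and 2, $T(z)=T(0)$ for all $z\notin\mathbf A$, and $T(0)\in\bar{\mathbf A}$. The events $C(A,t)$ with $t\in\bar A$ are response-groups and partition the population. If Assumption 3 also holds, then for all $t$ and $z$,*
$$\bar E_z(t)=\sum_{A:\ z\notin A,\ t\in\bar A}\mathbb E[Y(t)\mathbf 1_{C(A,t)}]+\mathbf 1(t=z)\sum_{A:\ z\in A}\ \sum_{\tau\in\bar A}\mathbb E[Y(t)\mathbf 1_{C(A,\tau)}].$$
*The same formula with $1$ in place of $Y(t)$ gives $P(t\mid z)$.*

## 3 Identification

Assumptions 1 to 3 hold from now on. Each flow has a size, an *origin mean*, and a *destination mean*:
$$p_{tz}=\Pr(F_{tz}),\qquad a_{tz}=\mathbb E[Y(t)\mid F_{tz}],\qquad b_{tz}=\mathbb E[Y(z)\mid F_{tz}].$$
Its local average treatment effect is $L_{tz}=b_{tz}-a_{tz}$. For $z\in\mathcal T^*$, define the observed differences
$$c_z=P(z\mid z)-P(z\mid 0),\qquad G_z=\bar E_z(z)-\bar E_0(z).$$

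**Proposition 2 (What the moments say about the flows).**

*(i) The sizes and the origin means are point-identified:*
$$p_{tz}=P(t\mid 0)-P(t\mid z)>0,\qquad a_{tz}=\frac{\bar E_0(t)-\bar E_z(t)}{P(t\mid 0)-P(t\mid z)},\qquad \sum_{t\ne z}p_{tz}=c_z.\tag{3.1}$$

*(ii) The sharp region of the array $b=(b_{tz})$ is the set of solutions of*
$$\sum_{t\ne z}p_{tz}\,b_{tz}=G_z\quad\text{for all } z\in\mathcal T^*.\tag{3.2}$$
*If a further restriction on $(a,b)$ is maintained, the sharp region is the set of solutions that satisfy it.*

Since $\mathbb E[Y\mid Z=z]=\sum_t\bar E_z(t)$, equations (3.1) and (3.2) add up to
$$\mathbb E[Y\mid Z=z]-\mathbb E[Y\mid Z=0]=G_z-\sum_{t\neq z}p_{tz}a_{tz}=\sum_{t\ne z}p_{tz}L_{tz}.\tag{3.3}$$

The positive selection conditions in Propositions 7 and 10 of LS are inequalities between entries of $(a,b)$, so part (ii) covers them.

To see why Definition 1 refers to the moments, note that
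$$|p_{tz}b_{tz}|=\big|\mathbb E[Y\mathbf 1_{F_{tz}}\mid Z=z]\big|\le\mathbb E\big[\,|Y|\ \big|\ Z=z\big].$$
An analyst who used the whole distribution of $Y$ would therefore always obtain a bounded region, as with the trimming bounds of Horowitz and Manski (1995).

### 3.1 A Binary Instrument

Let $\mathcal Z=\{0,1\}$ and $\mathcal T^*=\{1\}$. The next statement collects Propositions 5, 6, and 7 of LS.

**Proposition 3 (Identification with a binary instrument).**

*(i) For $t\ne1$,*
$$\Pr(C_{11})=P(1\mid0),\qquad \Pr(C_{tt})=P(t\mid1),\qquad \Pr(C_{t1})=p_{t1},$$
$$\mathbb E[Y(1)\mid C_{11}]=\frac{\bar E_0(1)}{P(1\mid0)},\qquad \mathbb E[Y(t)\mid C_{tt}]=\frac{\bar E_1(t)}{P(t\mid1)},\qquad \mathbb E[Y(t)\mid C_{t1}]=a_{t1}.$$
*The Wald ratio $(\mathbb E[Y\mid Z=1]-\mathbb E[Y\mid Z=0])/c_1$ is the average of the $L_{t1}$ with positive weights $p_{t1}/c_1$.*

*(ii) Let $\mathcal T=\{0,1,2\}$ and assume positive selection: $b_{01}\le b_{21}$. The sharp region of $(L_{01},L_{21})$ is the half-line*
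$$p_{01}L_{01}+p_{21}L_{21}=G_1-p_{01}a_{01}-p_{21}a_{21},$$
$$L_{01}\le \frac{G_1}{c_1}-a_{01},\qquad L_{21}\ge \frac{G_1}{c_1}-a_{21}.$$
*If $b_{01}=b_{21}$, both bounds hold with equality.*

### 3.2 Three Treatments and Three Instrument Values

Now let $\mathcal Z=\mathcal T=\{0,1,2\}$ and $\mathcal T^*=\{1,2\}$. For $z\in\{1,2\}$, denote the other targeted treatment by $s=3-z$. The next statement collects Propositions 8, 9, and 10 of LS.

**Table 1: Identified shares and means in the $3\times3$ model**

| Event | Response-groups | Probability | Outcome | Its mean on the event |
|---|---|---|---|---|
| $T(1)=0$ | $C_{000}\cup C_{002}$ | $P(0\mid 1)$ | $Y(0)$ | $\bar E_1(0)/P(0\mid 1)$ |
| $T(2)=0$ | $C_{000}\cup C_{010}$ | $P(0\mid 2)$ | $Y(0)$ | $\bar E_2(0)/P(0\mid 2)$ |
| $T(2)=1$ | $C_{111}$ | $P(1\mid 2)$ | $Y(1)$ | $\bar E_2(1)/P(1\mid 2)$ |
| $T(1)=2$ | $C_{222}$ | $P(2\mid 1)$ | $Y(2)$ | $\bar E_1(2)/P(2\mid 1)$ |
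| $F_{01}$ | $C_{010}\cup C_{012}$ | $p_{01}$ | $Y(0)$ | $a_{01}$ |
| $F_{02}$ | $C_{002}\cup C_{012}$ | $p_{02}$ | $Y(0)$ | $a_{02}$ |
| $F_{12}$ | $C_{112}$ | $p_{12}$ | $Y(1)$ | $a_{12}$ |
| $F_{21}$ | $C_{212}$ | $p_{21}$ | $Y(2)$ | $a_{21}$ |
| $\mathcal C_1$ | $C_{010}\cup C_{012}\cup C_{212}$ | $c_1$ | $Y(1)$ | $G_1/c_1$ |
| $\mathcal C_2$ | $C_{002}\cup C_{012}\cup C_{112}$ | $c_2$ | $Y(2)$ | $G_2/c_2$ |

**Proposition 4 (Identification in the $3\times3$ model).**

*(i) The probabilities and means in Table 1 are point-identified as shown.*

*(ii) Let $q=\Pr(C_{000})$. Then*
$$\Pr(C_{002})=P(0\mid1)-q,\qquad \Pr(C_{010})=P(0\mid2)-q,$$
$$\Pr(C_{012})=P(0\mid0)-P(0\mid1)-P(0\mid2)+q,$$
*and the sharp region of $q$ is*
$$\max\{0,\ P(0\mid1)+P(0\mid2)-P(0\mid0)\}<q<\min\{P(0\mid1),\ P(0\mid2)\}.$$

*(iii) Assume positive selection for treatment $z$: $b_{sz}\le a_{zs}$. The sharp region of $L_{0z}$ is*
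$$L_{0z}\ \ge\ \frac{G_z-p_{sz}\,a_{zs}}{p_{0z}}-a_{0z},$$
*and equality holds if $b_{sz}=a_{zs}$. Under positive selection for both treatments, the sharp region of $(L_{01},L_{02})$ is the product of the two half-lines.*

For $z=1$, the condition in (iii) reads $\mathbb E[Y(1)\mid C_{212}]\le\mathbb E[Y(1)\mid C_{112}]$, as in Assumption 6 of LS. They state the bounds in (ii) with weak inequalities. At an endpoint one of the four groups would have probability zero, which full support excludes by Lemma 1(ii).

### 3.3 What Does TSLS Estimate?

In the $3\times3$ model, let $\beta_1$ and $\beta_2$ be the population TSLS coefficients of $Y$ on $\mathbf 1(T=1)$ and $\mathbf 1(T=2)$, with an intercept and with the indicators of $Z$ as instruments. Define
$$\lambda_z=\mathbb E[Y(z)-Y(0)\mid\mathcal C_z],\qquad \mu_z=\mathbb E[Y(z)-Y(0)\mid F_{zs}],$$
$$\mathcal D_z=\lambda_z-\mu_z,\qquad \mathcal D=c_1c_2-p_{12}p_{21}.$$

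**Proposition 5 (TSLS).** *We have $\mathcal D>0$ and, for $z=1,2$,*
$$c_z\beta_z-p_{sz}\beta_s=c_z\lambda_z-p_{sz}\mu_s,\tag{3.4}$$
$$\beta_z-\lambda_z=\frac{p_{sz}\,(c_s\mathcal D_s+p_{zs}\mathcal D_z)}{\mathcal D}.\tag{3.5}$$

Equation (3.4) is Proposition 11 of LS; Heinesen et al. (2022, Proposition 2) give a related decomposition. By (3.5), if $\mathcal D_1$ and $\mathcal D_2$ have the same sign, then both differences $\beta_z-\lambda_z$ have that sign. Proposition 12 of LS gives them the sign of $\mathcal D$ whenever $\mathcal D_1\mathcal D_2>0$. This is correct when $\mathcal D_1$ and $\mathcal D_2$ are positive, which is the case that LS interpret. The sign must be reversed when both are negative.

## Concluding Remarks

Under universal targeting, the compliers who join a treatment can be told apart in the treatments they leave, but they are pooled in the one they join. Proposition 2 shows that this is all that the moments reveal about the treatment effects on the flows. Positive selection is informative because it restricts how the pooled mean is divided among them.

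The utility model enters the proof of Proposition 2 only through Lemma 1. The proposition therefore holds, with the same proof, in any selection model that satisfies Lemma 1(i) and gives each flow positive probability.

## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** Let $v_t=U_0(t)+u_t$, so that $T(0)$ indexes the largest coordinate of $v$.

(i) An instrument value $z\in\mathcal T^*$ raises coordinate $z$ and no other. The maximizer therefore stays where it was or moves to $z$. The other instrument values change nothing.

(ii) Set $\delta_r=0$ for $r\notin\mathcal T^*$. The event occurs when $0<v_t-v_r<\delta_r$ for $r\in B$ and $v_t-v_r>\delta_r$ for all other $r\ne t$. These inequalities define a nonempty open set, and $v$ has full support. ∎

**Proof of Proposition 1.** Lemma 1(i) gives $T(z)=T(0)$ for $z\notin\mathbf A$. It also gives $T(t)=t$ when $T(0)=t\in\mathcal T^*$, so that $T(0)\in\bar{\mathbf A}$. The pair $(\mathbf A,T(0))$ and the map $z\mapsto T(z)$ thus determine each other, which proves the claim on response-groups. On $C(A,\tau)$, the treatment $T(z)$ equals $z$ if $z\in A$ and $\tau$ otherwise. Substituting this into (1.1) gives the two formulas. ∎

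## Appendix B. Proofs for Section 3

**Proof of Proposition 2.** Integrate $1$ and $Y(t)$ over the first identity in (2.1), and $1$ and $Y(z)$ over the second. By (1.1), this gives (3.1) and (3.2).

Conversely, let $b'$ be any solution of (3.2). Keep $U$, $u$, and $Z$ as in the true model, and for each $z\in\mathcal T^*$ replace $Y(z)$ with
$$Y'(z)=Y(z)+\sum_{t\ne z}(b'_{tz}-b_{tz})\,\mathbf 1_{F_{tz}}.$$
The added term is constant on each response-group, so Assumptions 1 to 3 still hold. The destination means are now $b'$.

By Lemma 1(i), a member of $F_{tz}$ takes treatment $t$ or $z'$ under any instrument value $z'\ne z$, and hence does not take treatment $z$. The change in $Y(z)$ can therefore affect only one moment, $\bar E_z(z)$. That moment changes by
$$\sum_{t\ne z}p_{tz}(b'_{tz}-b_{tz})=G_z-G_z=0.$$
All moments are unchanged, and by (3.1) so is $a$. The new model has means $(a,b')$, so it obeys any further restriction that this pair satisfies. ∎

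**Proof of Proposition 3.** (i) By Lemma 1(i), $C_{11}=\{T(0)=1\}$, and for $t\ne1$ we have $C_{tt}=\{T(1)=t\}$ and $C_{t1}=F_{t1}$. Apply (1.1), (3.1), and (3.3).

(ii) Equation (3.2) says that $G_1/c_1$ is an average of $b_{01}$ and $b_{21}$ with positive weights. On this line, $b_{01}\le b_{21}$ is equivalent to $b_{01}\le G_1/c_1\le b_{21}$, with equalities if $b_{01}=b_{21}$. Substitute $b_{t1}=L_{t1}+a_{t1}$ and apply Proposition 2(ii). ∎

**Proof of Proposition 4.** (i) The first two columns of Table 1 agree because $T(1)\in\{T(0),1\}$ and $T(2)\in\{T(0),2\}$. The first four rows then follow from (1.1), and the last six from (3.1) and (3.2).

(ii) The events $\{T(1)=0\}$ and $\{T(2)=0\}$ lie in $\{T(0)=0\}$ and cut it into the four cells $C_{000}$, $C_{002}$, $C_{010}$, and $C_{012}$. This gives the formulas. The bounds on $q$ say that all four cells have positive probability, which holds by Lemma 1(ii).

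Conversely, take any $q$ within the bounds. Give the four cells the corresponding shares and leave the shares of the other nonempty groups unchanged. Call the new shares $\pi_C>0$. The margins of the four cells do not depend on $q$, so each $T(z)$ keeps its distribution.

Now draw a group $C$ with probability $\pi_C$ and draw $u$ from its original distribution conditional on $C$. Set $Y'(t)$ equal to the constant $\mathbb E[Y(t)\mathbf 1_C]/\pi_C$, where the expectation is taken in the true model, and draw $Z$ independently. The new distribution of $u$ has the same null sets as the old one, so Assumptions 1 to 3 hold. Each $\mathbb E[Y(t)\mathbf 1_C]$ is preserved. By (1.1), the moments are unchanged.

(iii) Equation (3.2) is equivalent to
$$L_{0z}=\frac{G_z-p_{sz}\,b_{sz}}{p_{0z}}-a_{0z},\qquad z=1,2.$$
The right-hand side is affine and strictly decreasing in $b_{sz}$. By Proposition 2(ii), the pair $(b_{21},b_{12})$ is free apart from the positive selection inequalities that are imposed. ∎

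**Proof of Proposition 5.** Since $c_z=p_{0z}+p_{sz}>p_{sz}>0$, we have $\mathcal D>0$. The TSLS moment conditions say that $\mathbb E[Y-\beta_1\mathbf 1(T=1)-\beta_2\mathbf 1(T=2)\mid Z]$ is constant. Comparing $Z=z$ with $Z=0$ and using (3.1) and (3.3) gives
$$c_z\beta_z-p_{sz}\beta_s=p_{0z}L_{0z}+p_{sz}L_{sz}.$$
On $F_{sz}$, write $Y(z)-Y(s)=(Y(z)-Y(0))-(Y(s)-Y(0))$. The right-hand side becomes $c_z\lambda_z-p_{sz}\mu_s$, which proves (3.4). Equivalently,
$$c_z(\beta_z-\lambda_z)-p_{sz}(\beta_s-\lambda_s)=p_{sz}\mathcal D_s.$$
Multiply this equation by $c_s$, and add $p_{sz}$ times the same equation with $z$ and $s$ exchanged. The result is (3.5). ∎

## References

Abadie, A. (2002): "Bootstrap Tests for Distributional Treatment Effects in Instrumental Variable Models," *Journal of the American Statistical Association*, 97, 284–292.

Bai, Y., S. Huang, and M. Tabord-Meehan (2026): "Sharp Testable Implications of Encouragement Designs," arXiv:2411.09808, version of October 2026.

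Bruneel-Zupanc, C. (2023): "Don't (Fully) Exclude Me, It's Not Necessary! Causal Inference with Semi-IVs," arXiv:2303.12667.

Goff, L. (2024): "When Does IV Identification Not Restrict Outcomes?" arXiv:2406.02835.

Heckman, J., and R. Pinto (2018): "Unordered Monotonicity," *Econometrica*, 86, 1–35.

Heinesen, E., C. Hvid, L. Kirkeboen, E. Leuven, and M. Mogstad (2022): "Instrumental Variables with Unordered Treatments: Theory and Evidence from Returns to Fields of Study," arXiv:2209.00417.

Horowitz, J., and C. Manski (1995): "Identification and Robustness with Contaminated and Corrupted Data," *Econometrica*, 63, 281–302.

Imbens, G., and J. Angrist (1994): "Identification and Estimation of Local Average Treatment Effects," *Econometrica*, 62, 467–475.

Imbens, G., and D. Rubin (1997): "Estimating Outcome Distributions for Compliers in Instrumental Variables Models," *Review of Economic Studies*, 64, 555–574.

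Kirkeboen, L., E. Leuven, and M. Mogstad (2016): "Field of Study, Earnings, and Self-Selection," *Quarterly Journal of Economics*, 131, 1057–1111.

Kline, P., and C. Walters (2016): "Evaluating Public Programs with Close Substitutes: The Case of Head Start," *Quarterly Journal of Economics*, 131, 1795–1848.

Lee, S., and B. Salanié (2026): "Treatment Effects with Targeting Instruments," arXiv:2007.10432, version of May 2026.

Mountjoy, J. (2022): "Community Colleges and Upward Mobility," *American Economic Review*, 112, 2580–2630.
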